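# On the power of looped-functionals for uncertain linear impulsive and sampled-data systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Looped-functionals were designed for uncertain systems, but the necessity theorem of Briat and Seuret concerns known flows. We study linear impulsive systems with range dwell-time, a known jump matrix and a flow matrix that varies arbitrarily in a compact set. The functionals span one interval and do not depend on the uncertainty. We prove that every quadratic looped-functional, whatever past and future samples and integrals it contains, can be replaced by a quadratic Lyapunov function of the current state, with coefficients depending on the clock and the dwell-time. Quadratic looped-functional conditions are therefore not necessary. Already in degree four, no such replacement of bounded degree exists. We then prove that every such system with decay rate $1-\varepsilon$ per impulse has a looped-functional certificate of degree $O(\varepsilon^{-1/2}\log(1/\varepsilon))$, for fixed dimension and fixed bounds on the flow, dwell-time and overshoot. Its coefficients depend on a norm of the state at the last impulse. When this norm is quadratic, the certificate consists of sums of squares. The exponent $1/2$ is optimal in the worst case, whereas polynomial Lyapunov functions can need degree $\Omega(1/(\varepsilon\log^2(1/\varepsilon)))$.

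*Keywords:* Looped-functionals, uncertain systems, sampled-data systems, hybrid systems, converse theorems.

## 1. Introduction

A looped-functional depends on the trajectory over one inter-impulse interval and takes the same value at both ends of that interval. It turns a discrete-time decrease condition into a differential inequality, and it need not be positive. The method was developed for sampled-data systems [1, 2] and extended to impulsive [3, 4] and nonlinear systems [5]. Its conditions are affine in the flow matrix, so they still apply when this matrix is uncertain and time-varying. Later work has enlarged the functionals with terms from both the past and the future of the interval; see e.g. [6].

For a known flow, Briat and Seuret [7] proved that their quadratic looped-functional exists exactly when the discrete-time Lyapunov inequality holds. Clock-dependent quadratic Lyapunov functions have the same property [8], and Briat [9] identified them as an equivalent, structured case of looped-functionals. For a known flow, however, one can also compute the transition matrix. Under time-varying uncertainty, where the method is really needed, two questions remain. Are looped-functional conditions still necessary? Can they prove more than Lyapunov functions of the same degree?

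We answer both questions for linear systems with uncertain flows and for functionals that do not depend on the uncertainty.

* **In degree two, both answers are negative.** One $n\times n$ differential LMI is as strong as all quadratic looped-functionals together (Theorem 3.1). No further integral term or integral inequality can improve on it. The comparison cannot pass through the discrete-time criterion, because both conditions are now strictly stronger than that criterion.
* **In degree four, looping helps by an unbounded amount.** Quartic looped-functionals certify a family of systems whose polynomial Lyapunov functions have unbounded degree (Theorem 3.2).
* **Necessity holds at degree $\varepsilon^{-1/2}$, up to a logarithm.** Here $1-\varepsilon$ is the decay rate, the dimension and the bounds on flow, dwell-time and overshoot are fixed, and the coefficients may depend on a norm of the last pre-impulse state (Theorem 3.3). No additional memory or preview within the interval improves the worst-case exponent. Polynomial Lyapunov functions can need almost the square of this degree (Theorem 3.4).

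For switched linear systems, polynomial Lyapunov functions are known to be complete, but not in any bounded degree [10, 11, 12]. In discrete time and fixed dimension, the estimate of Parrilo and Jadbabaie [13] gives degree $O(\varepsilon^{-1}\log(1/\varepsilon))$. Memory of the *switching signal* is known to help quadratic functions [14], whereas looped-functionals remember the *state*. General convergence rates for related sum of squares hierarchies are given in [15].

The proofs borrow several ideas: duality through second moments and occupation measures [16, 17], polynomial approximation of norms and its acceleration by Chebyshev polynomials [18, 19], and a Markov-type estimate for forms in the spirit of Harris [20]. The main new steps are the realization of a dual solution by finitely many paths (Appendix A), the transport of a Chebyshev average along the uncertain adjoint flow (Appendix C), and a lower bound that is insensitive to memory (Appendix D).

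**Outline:** Section 2 defines the systems and the functionals. Section 3 states the main results, Section 4 applies them, and Section 5 gives the sum of squares formulation. The main proofs are in the Appendix.

**Notations:** $\mathbb S^n$ is the set of real symmetric $n\times n$ matrices, with the usual orders $\prec,\preceq$ and the product $\langle X,Y\rangle=\operatorname{tr}(XY)$. We write $\operatorname{He}[A]=A+A^\top$, and $|\cdot|$ denotes the Euclidean and spectral norms. A form is a homogeneous polynomial, and SOS stands for sum of squares of polynomials.

## 2. Definitions

**Definition 2.1 (Uncertain pseudo-periodic system).** Let $\Delta$ be a compact metric space, $J\in\mathbb R^{n\times n}$ and $0<T_{\min}\le T_{\max}<\infty$. We consider

$$
\begin{aligned}
\dot x(t)&=A(t-t_k,T_k,\delta(t))\,x(t),&& t\in[t_k,t_{k+1}),\\
x(t_k)&=Jx(t_k^-),&& k=0,1,\dots
\end{aligned}\tag{1}
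$$

where $T_k=t_{k+1}-t_k\in[T_{\min},T_{\max}]$ and $\delta(\cdot)$ is any measurable function with values in $\Delta$. We assume that $|A|\le\alpha$. We also assume that, for each $\theta$, the interval $[0,\theta]$ splits into finitely many intervals on each of which $(\tau,\delta)\mapsto A(\tau,\theta,\delta)$ is uniformly continuous.

This covers polytopic and norm-bounded uncertainty. When the dwell-time $\theta$ is fixed, we write $A(\tau,\delta)$ for the flow matrix and $\Phi_\delta(\tau',\tau)$ for the transition matrix of the flow. Let $\mathcal M$ be the set of all matrices $\Phi_\delta(\theta,0)J$, over all $\theta$ and $\delta(\cdot)$.

**Definition 2.2 (Robust stability).** Let $\kappa\ge1$ and $\varepsilon\in(0,1)$. System (1) is *$(\kappa,\varepsilon)$-stable* if $|M_k\cdots M_1|\le\kappa(1-\varepsilon)^k$ for all $k\geq 0$ and all $M_i\in\mathcal M$. It is *robustly stable* if this holds for some $\kappa,\varepsilon$.

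As is well known, $(\kappa,\varepsilon)$-stability is equivalent to the existence of a norm such that

$$|x|\le\|x\|\le\kappa|x|,\qquad \|Mx\|\le(1-\varepsilon)\|x\|\quad(M\in\mathcal M).\tag{2}$$

One may take $\|x\|=\sup(1-\varepsilon)^{-k}|M_k\cdots M_1x|$, the supremum being over all products, including the empty one.

Fix $\theta$ and a subspace $\mathcal V\subseteq\mathbb R^n$ containing the ranges of all $A(\tau,\delta)$. Let $\mathcal H$ be the space of *paths* $h=(a,\chi)$, where $a\in\mathbb R^n$ and $\chi:[0,\theta]\to\mathbb R^n$ is Lipschitz, with $\chi(0)=Ja$ and $\dot\chi\in\mathcal V$. Its norm is $\|h\|_{\mathcal H}=|a|+\operatorname{ess\,sup}|\dot\chi|$. The vector $a$ stands for $x(t_k^-)$, and $\mathcal V$ allows held inputs to stay constant. A path need not solve (1).

**Definition 2.3 (Looped-functional certificate).** Let $V,V_0:\mathbb R^n\to\mathbb R$ be locally Lipschitz. A functional $W:[0,\theta]\times\mathcal H\to\mathbb R$, absolutely continuous in its first argument, *certifies* $(V,V_0)$ if there is a function $q:[0,\theta]\times\mathcal H\times\mathbb R^n\to\mathbb R$ such that every $h=(a,\chi)\in\mathcal H$ satisfies

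$$W(0,h)=W(\theta,h),\tag{L1}$$

$$\frac{d}{d\tau}\big[V(\chi(\tau))+W(\tau,h)\big]+\frac{V(Ja)-V_0(a)}{\theta}\le-q(\tau,h,\dot\chi(\tau))\quad\text{for a.e. }\tau,\tag{L2}$$

$$q\big(\tau,h,A(\tau,\delta)\chi(\tau)\big)\ge0\quad\text{for all }\tau,\delta.\tag{L3}$$

Condition (L2) is the computation and bounding of the derivative. Condition (L3) is the inequality that remains to be checked for the given system. Summing (L2) over finitely many paths $h_j=(a_j,\chi_j)$ and integrating gives, for integrable $\gamma$,

$$\sum_jq(\tau,h_j,\dot\chi_j(\tau))\ge-\gamma(\tau)\ \text{ a.e.}\quad\Longrightarrow\quad\sum_j\big[V(\chi_j(\theta))-V_0(a_j)\big]\le\int_0^\theta\gamma(\tau)\,d\tau.\tag{3}$$

In particular, $V(x(t_{k+1}^-))\le V_0(x(t_k^-))$ along (1) whenever $T_k=\theta$. Stability proofs use a positive definite $V$ and $V_0=\beta V$ with $\beta<1$.

**Definition 2.4 (Degree).** A certificate has *degree at most $d$* if, for each fixed $\tau$ and $a$, the map $(\chi,v)\mapsto q(\tau,(a,\chi),v)$ is a polynomial of degree at most $d$ on every finite-dimensional affine subspace. The dependence on $\tau$ and $a$ is unrestricted.

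It is *quadratic* if $V$ and $V_0$ are quadratic forms and $q(\tau,\cdot,\cdot)$ is a quadratic form on $\mathcal H\times\mathbb R^n$ satisfying

$$|q(\tau,h,v)|\le c(\tau)\big(\|h\|_{\mathcal H}^2+|v|^2\big)$$

for some integrable $c$.

The functional of [7] is $\theta^{-1}\zeta^\top Z(\tau)\zeta$ with $\zeta=(\chi(\tau),a,\chi(\theta))$, and it gives a quadratic certificate. The same is true if $\zeta$ is enlarged by further samples or by moments of $\chi$ over $[0,\tau]$ and $[\tau,\theta]$, or if single or multiple integrals of quadratic forms in $(\chi,\dot\chi)$ are added.

The Jensen, Wirtinger and Bessel inequalities hold on all paths, so they may be used in (L2). Free-weighting and S-procedure terms at the current instant serve to verify (L3). The definition does not cover functionals of $\delta(\cdot)$ itself, or arguments that use the uncertainty constraint at several instants jointly.

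All our constructions go through the following observation.

**Lemma 2.5.** *Let $U(\tau,x,a)$ be a polynomial of degree at most $d$ in $x$, with coefficients Lipschitz in $\tau$. Suppose that, for all $x,a,\delta$ and all $\tau$ outside a null set,*

$$\partial_\tau U+\nabla_xU^\top A(\tau,\delta)x\le0,\qquad U(\theta,x,a)\ge V(x),\qquad U(0,Ja,a)\le V_0(a).\tag{4}$$

*Then $(V,V_0)$ has a certificate of degree at most $d$. It is quadratic if $U(\tau,\cdot,\cdot)$, $V$ and $V_0$ are quadratic forms.*

*Proof.* Put $e(\tau)=U(\tau,\chi(\tau),a)-V(\chi(\tau))$ and

$$W(\tau,h)=e(\tau)-\frac{\tau}{\theta}\big[e(\theta)-e(0)\big].$$

Then (L1) holds. The left side of (L2) equals $\frac{d}{d\tau}U-\theta^{-1}[e(\theta)+V_0(a)-U(0,Ja,a)]$, and the bracket is nonnegative. Take $q=-\partial_\tau U-\nabla_xU^\top v$, evaluated at $x=\chi(\tau)$, and $q=0$ on the null set. $\diamondsuit$

For a constant dwell-time, a *polynomial Lyapunov function of degree at most $d$* is a function $L(\tau,x)$ with two properties. For each $\tau$, it is a positive definite polynomial of degree at most $d$ in $x$. Along all solutions, jumps included, $L(t-t_k,x(t))$ is nonincreasing.

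## 3. Main results

The first result determines what quadratic looped-functionals can prove.

**Theorem 3.1.** *Fix $\theta\in[T_{\min},T_{\max}]$ and $P,S_0\in\mathbb S^n$. The following statements are equivalent.*

*(a) For some $S\prec S_0$, the pair $(x^\top Px,\,x^\top Sx)$ has a quadratic looped-functional certificate.*

*(b) There is a continuously differentiable $R:[0,\theta]\to\mathbb S^n$ such that, for all $\tau$ and $\delta$,*

$$\dot R(\tau)+\operatorname{He}[R(\tau)A(\tau,\delta)]\preceq0,\qquad R(\theta)\succeq P,\qquad J^\top R(0)J\prec S_0.\tag{5}$$

*Proof.* See Appendix A. $\diamondsuit$

Stability corresponds to $S_0=P\succ0$. In that case $R(\tau)\succeq\Phi_\delta(\theta,\tau)^\top P\,\Phi_\delta(\theta,\tau)\succ0$. Thus memory, preview and the absence of a positivity requirement all bring nothing in the quadratic case. For a range of dwell-times, $R$ depends on $\theta$, as $W$ does.

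The situation changes in degree four.

**Theorem 3.2.** *There is a family of robustly stable systems (1), indexed by $\varepsilon\in(0,1)$, with $n=8$, $T_k=2$, a fixed uncertain flow and $J=(1-\varepsilon)J_0$, such that:*

*(a) for every $\varepsilon$, conditions (4) hold with quartic forms $U(\tau,\cdot,\cdot)$ and $V$, where $V$ is positive definite and $V_0=\beta V$ with $\beta<1$;*

*(b) the least degree of a polynomial Lyapunov function tends to infinity as $\varepsilon\to0$.*

*Proof.* See Appendix B. $\diamondsuit$

The next result restores necessity, with an explicit degree.

**Theorem 3.3.** *Let (1) be $(\kappa,\varepsilon)$-stable, let $\|\cdot\|$ be any norm satisfying (2), and put*

$$d=2\left\lceil\frac{2n\alpha T_{\max}+(n+1)\ln(16\kappa/\varepsilon)}{\sqrt\varepsilon}\right\rceil,\qquad\beta=1-\frac\varepsilon2.\tag{6}$$

*For each $\theta$ there is an even polynomial $p_\theta(\tau,\cdot)$ of degree at most $d$, with coefficients Lipschitz in $\tau$, such that:*

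*(a) $-\partial_\tau p_\theta-\nabla_xp_\theta^\top A(\tau,\theta,\delta)x$ is SOS for a.e. $\tau$ and all $\delta$;*

*(b) $p_\theta(0,Jx)\le\beta$ whenever $\|x\|\le1$;*

*(c) the polynomial $\bar p=p_\theta(\theta,\cdot)$ is independent of $\theta$ and satisfies $\bar p(0)<\beta$ and $\bar p(x)\ge\max\{\|x\|^2,\|x\|^d\}$.*

*Consequently, $U=\|a\|^dp_\theta(\tau,x/\|a\|)$ satisfies (4) with $V=\|\cdot\|^d$ and $V_0=\beta V$, and this pair has a looped-functional certificate of degree at most $d$.*

*Proof.* See Appendix C. $\diamondsuit$

The degree does not depend on the shape of the uncertainty set or on its number of vertices, and $U$ remembers only the number $\|x(t_k^-)\|$. This number fixes the scale of the trajectory. Only one level set of $p_\theta$ then has to be accurate, and Chebyshev polynomials can place it to within about $1/d^2$. A polynomial Lyapunov function has to work at all scales at once.

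To state the lower bounds, identify $\mathbb R^2$ with $\mathbb C$. For even $N\ge4$, let $K_N$ be the regular polygon with vertices $e^{2\pi ij/N}$, and let $K_N^\circ$ be its polar. The system $\Sigma(N,\varepsilon)$ has state $(s,z,y)\in\mathbb R\times\mathbb R^2\times\mathbb R$, dwell-time $3$, uncertainty $\delta=(u,w)\in K_N\times K_N^\circ$, and dynamics

$$
\begin{gathered}
\dot z=su\ \text{ on }[0,1),\qquad \dot s=-w^\top z\ \text{ on }[1,2),\qquad \dot y=w^\top z\ \text{ on }[2,3],\\
J(s,z,y)=((1-\varepsilon)y,\,0,\,0).
\end{gathered}\tag{7}
$$

All derivatives not displayed are zero.

**Theorem 3.4.** *Let $0<\varepsilon\le1/4$. Every system $\Sigma(N,\varepsilon)$ is $(\sqrt6,\varepsilon)$-stable, has $\alpha\le\sqrt2$, and satisfies $M^\top PM\preceq(1-\varepsilon/2)^2P$ for all $M\in\mathcal M$, where $P=\operatorname{diag}(I_3,5/\varepsilon)$. Moreover:*

*(a) For $N=2\lfloor\varepsilon^{-1/2}\rfloor$, no pair $(V,\beta V)$ with $V$ positive definite and $\beta<1$ has a looped-functional certificate of degree less than $N$.*

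*(b) Every polynomial Lyapunov function of $\Sigma(4,\varepsilon)$ has degree at least $c/(\varepsilon\ln^2(1/\varepsilon))$, where $c>0$ is an absolute constant.*

*Proof.* See Appendix D. $\diamondsuit$

## 4. Applications

### 4.1. Application to uncertain pseudo-periodic systems with impulses

The norm in Theorem 3.3 may be complicated, but it can be removed from the final conditions. What remains is a barrier-type certificate [21] made of polynomials only.

**Corollary 4.1.** *The following statements are equivalent.*

*(a) System (1) is robustly stable.*

*(b) There are $\beta\in(0,1)$, a polynomial $\bar p(x)\ge|x|^2$ with $\bar p(0)<\beta$, and, for each $\theta$, a polynomial $p_\theta(\tau,\cdot)$ with Lipschitz coefficients such that $p_\theta(\theta,\cdot)=\bar p$, Theorem 3.3(a) holds, and*

$$\bar p(\sqrt\beta\,x)\le\beta\quad\Longrightarrow\quad p_\theta(0,Jx)\le\beta.$$

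*For a $(\kappa,\varepsilon)$-stable system, the degree and the value of $\beta$ in (6) suffice.*

*Proof.* Under (a), use Theorem 3.3 and note that $\bar p(\sqrt\beta x)\le\beta$ forces $\|x\|\le1$.

Under (b), the set $\mathcal S=\{x:\bar p(\sqrt\beta x)\le\beta\}$ is a bounded neighborhood of $0$. Since $p_\theta$ is nonincreasing along the flow, $\bar p(Mx)\le\beta$ for all $x\in\mathcal S$ and $M\in\mathcal M$. Hence $M\mathcal S\subseteq\sqrt\beta\,\mathcal S$, and products of length $k$ map $\mathcal S$ into $\beta^{k/2}\mathcal S$. $\diamondsuit$

### 4.2. Application to uncertain sampled-data systems

The loop $\dot x=A_0(\delta(t))x+B(\delta(t))Kx(t_k)$, with $A_0$ and $B$ continuous, has the form (1) for the state $(x,u)$, with

$$A(\delta)=\begin{bmatrix}A_0(\delta)&B(\delta)\\0&0\end{bmatrix},\qquad J=\begin{bmatrix}I&0\\K&0\end{bmatrix}.$$

Take $\mathcal V=\{(x,u):u=0\}$, so that $u=Kx(t_k)$ on every path.

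**Corollary 4.2.** *Fix $\theta$ and $P\succ0$, and let $V(x,u)=x^\top Px$. The following statements are equivalent.*

*(a) For some $\beta<1$, the pair $(V,\beta V)$ has a quadratic looped-functional certificate.*

*(b) There is a continuously differentiable symmetric $R$ such that, for all $\tau$ and $\delta$,*

$$\dot R+\operatorname{He}[RA(\delta)]\preceq0,\qquad R(\theta)\succeq\operatorname{diag}(P,0),\qquad\begin{bmatrix}I\\K\end{bmatrix}^\top R(0)\begin{bmatrix}I\\K\end{bmatrix}\prec P.$$

*Proof.* For (a) $\Rightarrow$ (b), apply Theorem 3.1 with $S=\operatorname{diag}(\beta P,0)$ and $S_0=\operatorname{diag}(P,I)$. Lemma 2.5 gives the converse. $\diamondsuit$

Statement (b), imposed for all $\theta\in[T_{\min},T_{\max}]$ with a common $P$, is thus a limit that no quadratic looped-functional criterion in the sense of Definition 2.4 can exceed.

### 4.3. Application to switched systems

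Arbitrary switching is obtained with $J=I$ and $A=A(\delta)$.

**Corollary 4.3.** *In this case, the following statements are equivalent for every $\theta>0$.*

*(a) For some $P\succ0$ and $\beta<1$, the pair $(x^\top Px,\,\beta x^\top Px)$ has a quadratic looped-functional certificate.*

*(b) There is $Q\succ0$ such that $\operatorname{He}[QA(\delta)]\prec0$ for all $\delta$.*

*Proof.* Under (a), apply Theorem 3.1 with $S_0=P$ and set $Q=\int_0^\theta R(\tau)\,d\tau\succ0$. Then $\operatorname{He}[QA(\delta)]\preceq R(0)-R(\theta)\prec0$.

Under (b), compactness gives $\operatorname{He}[QA(\delta)]\preceq-\lambda Q$ for some $\lambda>0$. Apply Lemma 2.5 with $U=e^{-\lambda(\theta-\tau)}x^\top Qx$. $\diamondsuit$

**Remark 4.4.** Dayawansa and Martin [22] gave two $2\times2$ matrices that are uniformly exponentially stable under arbitrary switching but violate (b). For large $\theta$, the discrete-time criterion $M^\top PM\prec P$, $M\in\mathcal M$, holds for this pair with $P=I$, yet no quadratic certificate exists. Hence the theorem of [7] does not extend to time-varying uncertainty for any quadratic functional. For the same reason, the clock-dependent conditions for polytopic systems in Theorem 2.4 of the arXiv version of [8] are sufficient for the discrete-time criterion but not necessary.

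## 5. Computational considerations

When the norm is quadratic, Theorem 3.3 yields convex conditions. The following statement is the counterpart of the theorem of [7] for uncertain flows.

**Proposition 5.1.** *Let $I\preceq P\preceq\kappa^2I$, and suppose that $M^\top PM\preceq(1-\varepsilon)^2P$ for all $M\in\mathcal M$. Let $d,\beta$ be as in (6) and $V(x)=(x^\top Px)^{d/2}$. For each $\theta$ there is a form $U(\tau,\cdot,\cdot)$ of degree $d$ in $(x,a)$, with Lipschitz coefficients, such that*

$$-\partial_\tau U-\nabla_xU^\top A(\tau,\theta,\delta)x,\qquad U(\theta,x,a)-V(x),\qquad\beta V(a)-U(0,Ja,a)\tag{8}$$

*are SOS, the first for a.e. $\tau$ and all $\delta$.*

*Conversely, if such forms exist for all $\theta$, for some even $d\geq 2$ and $\beta\in(0,1)$, then $M^\top PM\preceq\beta^{2/d}P$ for all $M\in\mathcal M$.*

*Proof.* The converse follows from Lemma 2.5 and (3). The direct part is proved in Appendix C.2. $\diamondsuit$

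For fixed $\beta$, conditions (8) are linear in the coefficients of $U$ and $V$. They are affine in $A$, so for polytopic uncertainty only the vertices need to be checked. They form a differential LMI, of the same nature as the conditions of [7].

For $\Sigma(4,\varepsilon)$, these conditions are feasible in degree $O(\varepsilon^{-1/2}\ln(1/\varepsilon))$. By Theorem 3.4(b), the advantage over Lyapunov functions therefore already occurs within this convex class.

## 6. Conclusion

For linear impulsive systems with time-varying uncertain flows, quadratic looped-functionals that do not depend on the uncertainty are exactly as strong as one differential LMI. In higher degree they are stronger than polynomial Lyapunov functions of the same degree, and they become necessary at a degree whose worst-case exponent in $1/\varepsilon$ is $1/2$.

Some limitations remain. The upper and lower bounds differ by a logarithm, and the lower bound uses polygons whose number of vertices grows as $\varepsilon\to0$. Degrees refer to the state variables and not to the clock. The general test of Corollary 4.1 is not a convex program, unlike that of Proposition 5.1.

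## Appendix A. Proof of Theorem 3.1

### A.1. A preliminary result

**Lemma A.1.** *Let $Z:[0,\theta]\to\mathbb S^{2n}$ be bounded, measurable and positive semidefinite, with $n\times n$ blocks $Z_{ij}$. Suppose that $X=Z_{11}$ is Lipschitz and positive definite, and that $\dot X=\operatorname{He}[Z_{21}]$ a.e. Let $F_0\in\mathbb R^{n\times2n}$ satisfy $F_0F_0^\top=X(0)$. Then there is a Lipschitz $F:[0,\theta]\to\mathbb R^{n\times2n}$ with $F(0)=F_0$ and*

$$\begin{bmatrix}F\\\dot F\end{bmatrix}\begin{bmatrix}F\\\dot F\end{bmatrix}^\top=Z\quad\text{a.e.}$$

*Proof.* Put $H=(Z_{22}-Z_{21}X^{-1}Z_{12})^{1/2}$. Choose $G_0\in\mathbb R^{n\times2n}$ with $G_0G_0^\top=I$ and $G_0F_0^\top=0$. Starting from $(F_0,G_0)$, solve

$$\frac{d}{d\tau}\begin{bmatrix}F\\G\end{bmatrix}=D\begin{bmatrix}F\\G\end{bmatrix},\qquad D=\begin{bmatrix}Z_{21}X^{-1}&H\\-HX^{-1}&0\end{bmatrix}.$$

The coefficient $D$ is bounded and measurable. The Gram matrix $\Gamma$ of the rows of the solution satisfies $\dot\Gamma=\operatorname{He}[D\Gamma]$. So does $\operatorname{diag}(X,I)$, because

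$$D\operatorname{diag}(X,I)=\begin{bmatrix}Z_{21}&H\\-H&0\end{bmatrix}.$$

The initial values agree, so $\Gamma=\operatorname{diag}(X,I)$. It follows that $FF^\top=X$, $\dot FF^\top=Z_{21}$ and $\dot F\dot F^\top=Z_{21}X^{-1}Z_{12}+H^2=Z_{22}$. $\diamondsuit$

### A.2. Proof of the theorem

**Proof of (b) $\Rightarrow$ (a).** Apply Lemma 2.5 with $U=x^\top R(\tau)x$ and $S=J^\top R(0)J$.

**Proof of (a) $\Rightarrow$ (b).** Assume that (a) holds and (b) fails. We construct $2n$ paths that contradict (3).

*Step 1: separation.* Let $\Omega$ be the disjoint union of the sets $\bar I\times\Delta$, where $I$ runs over the intervals in Definition 2.1. It is compact, and $A$ extends continuously to it. Since (b) fails, the affine set of triples

$$\big(-\dot R-\operatorname{He}[RA],\ \ R(\theta)-P,\ \ S_0-J^\top R(0)J\big),\qquad R\in C^1([0,\theta];\mathbb S^n),$$

does not meet the open cone of positive definite triples in $C(\Omega;\mathbb S^n)\times\mathbb S^n\times\mathbb S^n$.

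By the Hahn–Banach and Riesz theorems, there are a positive semidefinite matrix measure $\mu$ on $\Omega$ and matrices $X_b,X_a\succeq0$, not all zero, whose pairing with every triple of the affine set is nonpositive. Taking $R=0$ gives

$$\langle P,X_b\rangle\ge\langle S_0,X_a\rangle.\tag{9}$$

The part of the pairing that is linear in $R$ must vanish, that is,

$$\int_\Omega\langle\dot R+\operatorname{He}[RA],d\mu\rangle=\langle R(\theta),X_b\rangle-\langle R(0),JX_aJ^\top\rangle.\tag{10}$$

*Step 2: regularity of the dual solution.* Let $Z$ be the marginal on $[0,\theta]$ of the matrix measure

$$\begin{bmatrix}I\\A\end{bmatrix}d\mu\begin{bmatrix}I\\A\end{bmatrix}^\top,$$

and define the bounded function $X(\tau)=JX_aJ^\top+\operatorname{He}[Z_{21}([0,\tau])]$. Integration by parts turns (10) into

$$\int_0^\theta\langle\dot R,\ dZ_{11}-X\,d\tau\rangle+\langle R(\theta),X(\theta)-X_b\rangle=0.$$

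Since $\dot R$ and $R(\theta)$ are arbitrary, $dZ_{11}=X\,d\tau$ and $X(\theta)=X_b$. As $\operatorname{tr}Z\le(1+\alpha^2)\operatorname{tr}Z_{11}$, the measure $Z$ has a bounded density $Z(\tau)$. Hence $X$ is Lipschitz, with $X(0)=JX_aJ^\top$ and $\dot X=\operatorname{He}[Z_{21}]$.

We also have $\operatorname{tr}\dot X\le\operatorname{tr}Z\le(1+\alpha^2)\operatorname{tr}X$. If $X_a$ were zero, Gronwall's inequality would give $X\equiv0$, and then $\mu=0$ and $X_b=0$. Therefore $X_a\ne0$.

Let $\mathcal C_\tau=\{(x,A(\tau,\delta)x):x\in\mathbb R^n,\ \delta\in\Delta\}$. Disintegrate the scalar measure $\operatorname{tr}\mu$ with respect to $\tau$. This shows that, for a.e. $\tau$, the matrix $Z(\tau)$ is $\operatorname{tr}X(\tau)$ times an average of matrices $zz^\top$ with $z=(x,A(\tau,\delta)x)$ and $|x|=1$. These matrices form a compact set, whose convex hull is compact. Thus, for a.e. $\tau$,

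$$Z(\tau)\text{ is a finite sum of matrices }z_iz_i^\top\text{ with }z_i\in\mathcal C_\tau.\tag{11}$$

*Step 3: construction of the paths.* Let $\Xi(\tau)=\Phi_{\delta_0}(\tau,0)$ for some constant $\delta_0$. For $\eta\in(0,1]$, put

$$Z^\eta=Z+\eta^2\begin{bmatrix}\Xi\\\dot\Xi\end{bmatrix}\begin{bmatrix}\Xi\\\dot\Xi\end{bmatrix}^\top.$$

This function satisfies (11) and the assumptions of Lemma A.1. Apply the lemma with $F_0=[\,JX_a^{1/2}\ \ \eta I\,]$. For $g=(g',g'')\in\mathbb R^n\times\mathbb R^n$, define

$$a_g=X_a^{1/2}g',\qquad\chi_g(\tau)=F(\tau)g-\eta g'',\qquad h_g=(a_g,\chi_g).$$

Then $\chi_g(0)=Ja_g$. The range of $\dot F(\tau)$ equals that of $Z^\eta_{22}(\tau)$, which lies in $\mathcal V$ by (11). Hence $h_g\in\mathcal H$.

Below, $c_1,c_2$ are constants independent of $\eta$ and $\tau$. Since $Z^\eta$ is bounded uniformly in $\eta$, so are $F$ and $\dot F$, and $\|h_g\|_{\mathcal H}\le c_1|g|$.

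*Step 4: evaluation of the certificate.* Fix $\tau$ outside the null sets above. Let $Q(g)=q(\tau,h_g,\dot F(\tau)g)$, a quadratic form on $\mathbb R^{2n}$, and let $Lg=(F(\tau)g,\dot F(\tau)g)$.

If $Lg\in\mathcal C_\tau$, then for some $\delta$,

$$\dot F(\tau)g=A(\tau,\delta)\chi_g(\tau)+\eta A(\tau,\delta)g''.$$

By polarization, the bound in Definition 2.4 also bounds the bilinear form of $q$. Together with (L3), this gives

$$Q(g)\ge-c_2\,c(\tau)\,\eta\,|g|^2\quad\text{whenever }Lg\in\mathcal C_\tau.\tag{12}$$

Write $LL^\top=Z^\eta(\tau)=\sum_iz_iz_i^\top$ as in (11). Each $z_i$ lies in the range of $L$. With $L^+$ the pseudoinverse, the vectors $g_i=L^+z_i$ therefore satisfy $Lg_i=z_i$ and $\sum_ig_ig_i^\top=L^+L$. Append to them an orthonormal basis of $\ker L$. Since $0\in\mathcal C_\tau$, the enlarged family satisfies $Lg_i\in\mathcal C_\tau$ and $\sum_ig_ig_i^\top=I$. For the standard basis $e_1,\dots,e_{2n}$, (12) now yields

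$$\sum_jq(\tau,h_{e_j},\dot\chi_{e_j}(\tau))=\operatorname{tr}Q=\sum_iQ(g_i)\ge-2n\,c_2\,c(\tau)\,\eta.$$

Apply (3) to the paths $h_{e_j}$. We have $\sum_ja_{e_j}a_{e_j}^\top=X_a$ and $\sum_j\chi_{e_j}(\theta)\chi_{e_j}(\theta)^\top=X_b+O(\eta)$. Letting $\eta\to0$ gives

$$\langle P,X_b\rangle\le\langle S,X_a\rangle<\langle S_0,X_a\rangle,$$

where the last inequality uses $S\prec S_0$ and $0\ne X_a\succeq0$. This contradicts (9). $\diamondsuit$

## Appendix B. Proof of Theorem 3.2

### B.1. A preliminary result

**Lemma B.1.** *Let $\nu$ be a norm and $\ell$ a positive definite polynomial of degree at most $d$. Suppose that $\ell(z')\le\ell(z)$ whenever $\nu(z')=(1-\varepsilon)\nu(z)$. Then there is a form $f$, of some degree $j$ with $2\le j\le d$, such that*

$$(1-\varepsilon)^j\nu^j\le f\le\nu^j.$$

*Proof.* The leading form $f$ of $\ell$ is nonnegative and nonzero, of some degree $j\ge2$. Replacing $(z,z')$ by $(rz,rz')$ and letting $r\to\infty$ shows that $f$ satisfies the same inequality as $\ell$. Hence $(1-\varepsilon)^j\max_{\nu=1}f\le\min_{\nu=1}f$. Scale $f$ so that this maximum is $1$. $\diamondsuit$

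### B.2. Proof of the theorem

For $\xi=(\xi_0,\dots,\xi_3)\in\mathbb R^4$, let $|\xi|_4$ be its $\ell^4$-norm and let $E\xi=(\xi_0,\xi_1-\xi_3,\xi_2-\xi_3)$. The quotient norm $\nu(z)=\min\{|\xi|_4:E\xi=z\}$ on $\mathbb R^3$ satisfies

$$\nu(z)^4=z_0^4+\psi(z_1,z_2),\qquad\psi(z_1,z_2)=\min_t\big[t^4+(z_1+t)^4+(z_2+t)^4\big].$$

The state is $x=(z,y,\xi)\in\mathbb R^3\times\mathbb R\times\mathbb R^4$. The uncertainty is $(w,u)$, where $w$ lies in the dual unit ball of $\nu$ and $|u|_4\le1$. With $\rho=1-\varepsilon$, the dynamics are

$$\dot y=w^\top z\ \text{ on }[0,1),\qquad\dot\xi=yu\ \text{ on }[1,2],\qquad J(z,y,\xi)=(\rho E\xi,0,0),$$

all other derivatives being zero.

**Proof of (a).** Let $a_\xi$ be the $\xi$-component of $a$, and let $\eta>0$. Since $\nu(z)\le\rho|a_\xi|_4+\nu(z-\rho Ea_\xi)$, there is a constant $C_\eta$ such that

$$U_0:=(1+\eta)\rho^4|a_\xi|_4^4+C_\eta|z-\rho Ea_\xi|^4\ \ge\ \nu(z)^4.$$

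With $\sigma_1=\min\{\tau,1\}$ and $\sigma_2=\max\{\tau-1,0\}$, put

$$U_1=(1+\eta)^3\Big[\frac{y^4}{(\sigma_1+\eta)^3}+(1-\sigma_1)U_0\Big],\qquad U_2=(1+\eta)^3\Big[\frac{|\xi|_4^4}{(\sigma_2+\eta)^3}+(1-\sigma_2)U_1\Big].$$

The inequality $4b^3c\le3b^4+c^4$ gives $\frac{d}{d\sigma}\frac{r^4}{(\sigma+\eta)^3}\le\dot r^4$ for any scalar function $r(\sigma)$. Along the flow, $U_0$ is constant, and we obtain the following.

* On $[0,1)$, we have $\dot y^4\le U_0$ and $\xi$ is constant, so $U_1$ and $U_2$ are nonincreasing.
* On $[1,2]$, the function $U_1=y^4$ is constant and $|\dot\xi|_4^4\le U_1$, so $U_2$ is nonincreasing.

Choose $c_0>0$ with $c_0|z|^4\le\nu(z)^4$, and set

$$U=U_2+\eta(U_1+U_0),\qquad V=|\xi|_4^4+\eta(y^4+c_0|z|^4).$$

Then $U(2,x,a)\ge V(x)$ and $U(0,Ja,a)\le(1+2\eta)(1+\eta)^7\rho^4V(a)$. The factor in front of $V(a)$ is less than $1$ for small $\eta$. This proves (a), and robust stability follows.

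**Proof of (b).** Every state $(z,0,0)$ can occur just after a jump. From it, every state $(z',0,0)$ with $\nu(z')=\rho\,\nu(z)$ can be reached just after the next jump. Hence Lemma B.1 applies to $\ell(z)=L(0,(z,0,0))$, for any polynomial Lyapunov function $L$.

Suppose that the degrees stay bounded along a sequence $\varepsilon\to0$. Along a subsequence, the forms given by the lemma have the same degree $j$ and converge to $\nu^j$. Thus $\nu^j$ is a polynomial.

It follows that $\psi(z_1,z_2)=\nu(1,z_1,z_2)^4-1$ is smooth at the origin. Being homogeneous of degree four, it is a quartic form. Now $\psi(\xi_1-\xi_3,\xi_2-\xi_3)$ is symmetric and translation invariant in $(\xi_1,\xi_2,\xi_3)$. On the plane $\xi_1+\xi_2+\xi_3=0$, symmetric polynomials are generated by one quadratic and one cubic form. So $\psi$ is a multiple of $(z_1^2-z_1z_2+z_2^2)^2$, and $\psi(1,-1)=9\psi(1,0)$.

However, $\psi(1,-1)=2$, while the choice $t=-1/2$ gives $\psi(1,0)\le3/16$. Since $27/16<2$, this is a contradiction. $\diamondsuit$

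## Appendix C. Proofs of Theorem 3.3 and Proposition 5.1

### C.1. Proof of Theorem 3.3

Let $m=d/2$, and let $\mathcal T_m$ be the Chebyshev polynomial of the first kind. Let $\mathcal B=\{y:y^\top x\le\|x\|\text{ for all }x\}$ be the dual unit ball. By (2), it lies between the Euclidean balls of radii $1$ and $\kappa$. Define

$$Y_\tau=\overline{\operatorname{conv}}\ \bigcup_{\delta(\cdot)}\Phi_\delta(\theta,\tau)^\top\mathcal B.$$

Then $Y_\theta=\mathcal B$ and $Y_0\subseteq\kappa e^{\alpha\theta}\mathcal B$. Concatenating uncertainty signals shows that

$$\Phi_\delta(\tau',\tau)^\top Y_{\tau'}\subseteq Y_\tau\qquad(\tau\le\tau').\tag{13}$$

With $\Lambda=\kappa e^{2\alpha T_{\max}}$ and $\gamma=\varepsilon/(4\Lambda^n\operatorname{vol}\mathcal B)$, set

$$p_\theta(\tau,x)=\Big(1-\frac\varepsilon2\Big)^2+\gamma\,e^{n\alpha(\theta-\tau)}\int_{Y_\tau}\mathcal T_m\Big(\frac{y^\top x}{1-\varepsilon}\Big)^2dy.\tag{14}$$

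This is an even polynomial of degree at most $d$.

The convex bodies $Y_\tau$ lie between two fixed balls centered at $0$. They are Lipschitz in $\tau$ for the Hausdorff distance, because the matrices $\Phi_\delta(\theta,\tau)$ are Lipschitz in $\tau$ uniformly in $\delta(\cdot)$. Hence $Y_\tau\subseteq(1+C|\tau-\tau'|)Y_{\tau'}$ for all $\tau,\tau'$ and some constant $C$. The symmetric difference of $Y_\tau$ and $Y_{\tau'}$ thus has volume $O(|\tau-\tau'|)$, and the coefficients of $p_\theta$ are Lipschitz.

**Proof of (a).** Let $\Phi=\Phi_\delta(\tau+s,\tau)$, with $\delta$ constant and $s>0$. The change of variables $y\mapsto\Phi^\top y$ gives

$$p_\theta(\tau,x)-p_\theta(\tau+s,\Phi x)=\int\omega(y)\,\mathcal T_m\Big(\frac{y^\top x}{1-\varepsilon}\Big)^2dy,\tag{15}$$

where

$$\omega=\gamma\,e^{n\alpha(\theta-\tau)}\Big(\mathbf 1_{Y_\tau}-\frac{e^{-n\alpha s}}{\det\Phi}\,\mathbf 1_{\Phi^\top Y_{\tau+s}}\Big).$$

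Liouville's formula gives $\det\Phi\ge e^{-n\alpha s}$. Together with (13), this shows that $\omega\ge0$. The SOS polynomials of degree at most $d$ form a closed convex cone, so (15) is SOS.

Take $\tau$ at which the coefficients are differentiable and which is interior to one of the intervals of Definition 2.1. Dividing (15) by $s$ and letting $s\downarrow0$ proves (a).

**Proof of (b).** If $\|x\|\le1$ and $y\in Y_0$, then $|y^\top Jx|\le\sup_{M\in\mathcal M}\|Mx\|\le1-\varepsilon$. Since $|\mathcal T_m|\le1$ on $[-1,1]$,

$$p_\theta(0,Jx)\le\Big(1-\frac\varepsilon2\Big)^2+\gamma\,e^{n\alpha\theta}\operatorname{vol}Y_0\le\Big(1-\frac\varepsilon2\Big)^2+\frac\varepsilon4<\beta.\tag{16}$$

**Proof of (c).** Since $Y_\theta=\mathcal B$, the polynomial $\bar p$ does not depend on $\theta$, and $\bar p(0)\le(1-\varepsilon/2)^2+\varepsilon/4<\beta$.

Put $t=\|x\|/(1-\varepsilon/2)$. If $t<1$, the first term of (14) already exceeds $\|x\|^2\ge\|x\|^d$.

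Suppose that $t\ge1$, and choose $y_0\in\mathcal B$ with $y_0^\top x=\|x\|$. The set $(1-\varepsilon/8)y_0+(\varepsilon/8)\mathcal B$ is contained in $\mathcal B$ and has volume $(\varepsilon/8)^n\operatorname{vol}\mathcal B$. On this set,

$$\frac{y^\top x}{1-\varepsilon}\ge t\,\frac{(1-\varepsilon/4)(1-\varepsilon/2)}{1-\varepsilon}\ge t\Big(1+\frac\varepsilon4\Big).$$

The polynomial $\mathcal T_m$ is increasing on $[1,\infty)$. Its zeros lie in $(-1,1)$ and are symmetric about $0$, so $\mathcal T_m(tu)\ge t^m\mathcal T_m(u)$ for $t,u\ge1$. The bound $\mathcal T_m(u)\ge\frac12(u+\sqrt{u^2-1})^m$ gives

$$\mathcal T_m(1+\varepsilon/4)\ge\tfrac12\big(1+\sqrt{\varepsilon/2}\big)^m\ge\tfrac12e^{m\sqrt\varepsilon/2}.$$

The last step uses the concavity of the logarithm and $\ln(1+1/\sqrt2)>1/2$. By the choice of $d$ in (6), we conclude that

$$\bar p(x)\ge\frac{\varepsilon}{16}\Big(\frac{\varepsilon}{8\Lambda}\Big)^ne^{m\sqrt\varepsilon}\,t^d\ge t^d\ge\max\{\|x\|^2,\|x\|^d\}.$$

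Finally, $U=\|a\|^dp_\theta(\tau,x/\|a\|)$ is a polynomial in $x$ and $\|a\|^2$. For $a\ne0$, conditions (4) follow from (a)–(c) by scaling, and they extend to $a=0$ by continuity. Lemma 2.5 completes the proof. $\diamondsuit$

### C.2. Proof of Proposition 5.1

Use the construction above with $\|x\|^2=x^\top Px$, and write $r=\|a\|$. Then $U$ is a form of degree $d$ in $(x,a)$. We check the three expressions in (8) in turn.

Since $\mathcal T_m$ has the parity of $m$, the expression $r^m\mathcal T_m\big(y^\top x/((1-\varepsilon)r)\big)$ is a form of degree $m$ in $(x,a)$. The homogenization of (15) is therefore SOS. By the same limit as before, so is the first expression.

The set $\mathcal B$ is the ellipsoid dual to the unit ball, so $\bar p$ is a polynomial in $x^\top Px$. The second expression is thus a binary form in $(x^\top Px,\,a^\top Pa)$, and this form is nonnegative on the positive quadrant by Theorem 3.3(c). Such a form is a product of positive semidefinite quadratic forms and linear forms with nonnegative coefficients. Substituting two SOS polynomials into it gives an SOS polynomial.

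For the third expression, put $\lambda_y=y^\top Ja/(1-\varepsilon)$. By (16), the expression is a nonnegative multiple of $r^d$ plus a positive multiple of

$$\int_{Y_0}r^d\big(1-\mathcal T_m(\lambda_y/r)^2\big)\,dy=\int_{Y_0}(r^2-\lambda_y^2)\,\big(r^{m-1}\mathcal U_{m-1}(\lambda_y/r)\big)^2dy.$$

Here $\mathcal U_{m-1}$ is the Chebyshev polynomial of the second kind. By parity, the squared factor is the square of a form in $a$. For $y\in Y_0$, the quadratic form $r^2-\lambda_y^2$ is nonnegative. The integral is therefore SOS. $\diamondsuit$

## Appendix D. Proof of Theorem 3.4

The vertices of $K_N^\circ$ are $e^{i\pi(2j+1)/N}/\cos(\pi/N)$, so $\alpha\le\sqrt2$.

Let $y_0$ be the last component of the state before a jump, and let $s_0=(1-\varepsilon)y_0$. From $\tau=1$ on, $z\in s_0K_N$, and hence $|w^\top z|\le|s_0|$. At $\tau=3$ we therefore have

$$|s|\le2|s_0|,\qquad|z|\le|s_0|,\qquad|y|\le|s_0|.$$

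This proves $(\sqrt6,\varepsilon)$-stability. It also gives $M^\top PM\preceq(1+\varepsilon)(1-\varepsilon)^2P\preceq(1-\varepsilon/2)^2P$.

**Proof of (a).** Put $\rho=1-\varepsilon$. Since $\varepsilon\le4/N^2\le1-\cos(\pi/N)$, we have $\rho\ge\cos(\pi/N)$. For an angle $\varphi$, define

$$\chi_\varphi(\tau)=\big(\rho,\ \rho\min\{\tau,1\}\,e^{i\varphi},\ \max\{\tau-2,0\}\big),\qquad b_\varphi=\chi_\varphi(3)=(\rho,\rho e^{i\varphi},1).$$

Let $\Omega_0=\{2\pi j/N:0\le j<N\}$ and $\Omega_1=\Omega_0+\pi/N$. Suppose that $(V,\beta V)$ has a certificate of degree less than $N$. Among the points $b_\varphi$ with $\varphi\in\Omega_0$, let $a$ be one that minimizes $V$. Then $Ja=(\rho,0,0)=\chi_\varphi(0)$, so $h_\varphi=(a,\chi_\varphi)$ is a path for every $\varphi$.

The pair $(\chi_\varphi,\dot\chi_\varphi(\tau))$ is affine in $(\cos\varphi,\sin\varphi)$. For each non-integer $\tau$, the function

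$$f_\tau(\varphi)=q(\tau,h_\varphi,\dot\chi_\varphi(\tau))$$

is therefore a trigonometric polynomial of degree less than $N$. Its averages over $\Omega_0$ and over $\Omega_1$ coincide, since both equal its constant coefficient.

The velocity $\dot\chi_\varphi(\tau)$ is allowed by (7) in the following cases:

* for $\tau\in(0,1)$ and $\varphi\in\Omega_0$, with $u=e^{i\varphi}$;
* for $\tau\in(1,2)$ and every $\varphi$, with $w=0$;
* for $\tau\in(2,3)$ and $\varphi\in\Omega_1$, with $w=e^{i\varphi}/\rho\in K_N^\circ$.

By (L3), the common average of $f_\tau$ is nonnegative in each case. Applying (3) to the paths $h_\varphi$ with $\varphi\in\Omega_0$ gives

$$V(a)\le\frac1N\sum_{\varphi\in\Omega_0}V(b_\varphi)\le\beta V(a).$$

This is impossible, since $V(a)>0$ and $\beta<1$.

**Proof of (b).** The polygon $K_4$ is the unit ball of $\nu(z)=|z_1|+|z_2|$. Starting from $(s_0,0,0)$ at $\tau=0$, choose any $u$ with $\nu(u)=1$, and then $w$ with $w^\top u=1$. The state at $\tau=2$ is $(0,s_0u,0)$. Thus every state $(0,z,0)$ occurs at $\tau=2$.

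From such a state, the third phase can produce $y=\nu(z)$. At $\tau=2$ in the next interval, one can then reach any $(0,z',0)$ with $\nu(z')=(1-\varepsilon)\nu(z)$.

Let $L$ be a polynomial Lyapunov function of degree at most $d$. Apply Lemma B.1 to $\ell(z)=L(2,(0,z,0))$ and restrict the resulting form to $z=(1,t)$. We obtain a polynomial $g$ and an integer $j\in[2,d]$ such that

$$(1-\varepsilon)^j(1+|t|)^j\le g(t)\le(1+|t|)^j\qquad(t\in\mathbb R).\tag{17}$$

Put $h=1/(2j\ln j)$, so that $h\le1/2$ and $jh\le1$. Below, $C_0,C_1,C_2$ are absolute constants. For complex $\zeta$ with $|\zeta|\le h$, the Poisson inequality for $\ln|g|$ in a half-plane gives

$$\ln|g(\zeta)|\le\frac j\pi\int_{\mathbb R}\frac{\ln\big(1+h(1+|u|)\big)}{1+u^2}\,du\le C_0\,jh\ln(1/h)\le C_1.$$

The middle bound follows by splitting the integral at $|u|=1/h$. By Cauchy's estimate, $|g''|\le C_2/h^2$ on $[-h/2,h/2]$, and we may take $C_2\ge1$.

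For $0<t\le h/2$, (17) and Bernoulli's inequality give

$$\frac{C_2t^2}{h^2}\ge g(t)+g(-t)-2g(0)\ge2\big[(1-\varepsilon)(1+t)\big]^j-2\ge jt-2j\varepsilon.$$

Choose $t=jh^2/(2C_2)$, which is at most $h/2$. The left side then equals $jt/2$, and therefore

$$\varepsilon\ge\frac t4=\frac1{32\,C_2\,j\ln^2j}\ge\frac1{32\,C_2\,d\ln^2d}.$$

If $d\le1/\varepsilon$, then $\ln d\le\ln(1/\varepsilon)$ and the claimed bound follows. If $d>1/\varepsilon$, it holds already. $\diamondsuit$
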